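# Stable Selection of a Measurable Subset: Liapunov's Theorem with a Sharp Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

On an atomless probability space, the theorems of Liapunov and of Dvoretzky, Wald and Wolfowitz replace a partition of unity by a true partition, without enlarging supports or changing finitely many given integrals. It is shown that the replacement can be made Hölder continuous of exponent $1/2$ in $L_1$, with a constant depending only on the number of parts, and that this exponent is best possible. If only the supports are to be respected, the replacement can be made Lipschitz from $L_p$ to $L_1$ for every $p>1$, but not for $p=1$. On a fixed finite mesh of equal cells, every support-preserving rule has jumps of half the total measure. As an application, problems given by a convex function of finitely many integrals plus an additive cost have $\epsilon$-optimal sets which depend Hölder continuously on that cost and converge in measure to an optimal set as $\epsilon\to0$.

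## 1. INTRODUCTION

Optimization problems whose unknown is a measurable set were given a theory of multipliers, duality and computation by Morris [1], following Céa, Gioan and Michel [2]. The theory was extended to partitions in [3]. Its substitute for linear structure is Liapunov's convexity theorem, which asserts that suitable sets exist but does not say how they vary with the data. Thus in [1] a convex combination of two sets is represented by a weak* convergent sequence, and the convergence theorem for the finite element algorithm must assume that the computed sets accumulate in measure. The difficulty is already visible in the simplest problem of this kind.

EXAMPLE 1.1. The integral $\int_\Omega g\,dm$ is minimized by $\Omega=\{g\le0\}$, and an arbitrarily small change of $g$ may turn this set into its complement. Write $\operatorname{clip}(z)=\min(1,\max(0,z))$. The function $u=\operatorname{clip}(\frac12-\frac{g}{2\epsilon})$ is nearly optimal and depends stably on $g$, but it is not a set. Passing to $\{u>t\}$ for a fixed threshold function $0<t(x)<1$ restores the instability at $u=t$.

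To state the general question, let $(X,\mathcal A,m)$ be an atomless probability space and put $\rho(\Omega,\Lambda)=m(\Omega\triangle\Lambda)$. Let $K_r$, $r\ge2$, consist of the measurable $u=(u_1,\dots,u_r)$ with $u_i\ge0$ and $\sum u_i=1$. We use the norms $\|u\|_p^p=\sum_i\int|u_i|^p$.

A *partition* is an element $\pi$ of $K_r$ with values among the unit vectors $e_1,\dots,e_r$. It is *subordinate* to $u$ if $\pi_i=0$ wherever $u_i=0$. For $r=2$ we also use scalar notation: $K$ is the set of measurable $u:X\to[0,1]$, and $\Omega$ is subordinate to $u$ if $\{u=1\}\subseteq\Omega\subseteq\{u>0\}$.

PROBLEM 1.1. Given an integrable $v:X\to\mathbf R^n$, assign to each $u\in K_r$ a partition $R(u)$, subordinate to $u$, such that
$$\int R(u)_i\,v\,dm=\int u_i\,v\,dm,\qquad i=1,\dots,r, \tag{1.1}$$
and such that $R$ has the best possible modulus of continuity.

In an optimization problem, (1.1) preserves feasibility and subordination preserves the minimum principle.

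For each single $u$ a solution exists by [4, 5]. Samet [6] showed that a set can be selected continuously as a function of its vector measure, which ranges over a compact subset of $\mathbf R^n$. Continuous approximate forms of Liapunov's theorem underlie the selection theorems of Fryszkowski [7] and of Bressan and Colombo [8]. The rounding methods of mixed-integer control, for example [9], estimate the error in the integrals rather than the stability of the sets.

The closest work known to us is that of Peng, Xie and Yang [10], who construct uniformly continuous retractions onto a probability measure algebra. The existence of such a retraction is therefore not claimed here as new. A retraction need only fix the sets, whereas Problem 1.1 imposes conditions at every $u$, and we know of no earlier uniformly continuous solution of it.

Our main result, Theorem 3.6, solves Problem 1.1 with
$$\|R(u)-R(u')\|_1\le C_r\|u-u'\|_1^{1/2},$$
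where $C_r$ does not depend on the measure space, on $v$, or on $n$. Section 2 treats subordination alone, Section 3 adds the integrals, and Section 4 returns to optimization. We first observe that no better exponent is possible.

EXAMPLE 1.2. Let $v=1$, let $R$ be any solution of Problem 1.1, and take the constant $u=(t,\dots,t,1-(r-1)t)$ with $0<t\le1/r$. The first $r-1$ parts $\Omega_i$ of $R(u)$ have measure $t$. Put $u'=u-t\sum_{i<r}\chi_{\Omega_i}(e_i-e_r)$, so that $\|u-u'\|_1=2(r-1)t^2$. Subordination forces $R(u')$ to differ from $R(u)$ throughout each of these $\Omega_i$. Hence
$$\|R(u)-R(u')\|_1\ge2(r-1)t=\sqrt{2(r-1)}\,\|u-u'\|_1^{1/2}.$$

## 2. POINTWISE THEORY

ASSUMPTION. The space $(X,\mathcal A,m)$ is atomless and $mX=1$. Separability is not required, and null sets are ignored.

In this section $1<p\le2$, $q=p/(p-1)$, and $C$ denotes an absolute constant which may change from line to line.

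The plan is to compare $u$ with a threshold which moves away from $u$. Ties are broken by functions on $X$ which oscillate on finer scales than most of $u$ does. As with the Lipschitz retraction of a ball onto its sphere [11], the supply of infinitely many dimensions is essential. The language is probabilistic, but all the maps constructed are deterministic.

LEMMA 2.1. *There are $\sigma$-algebras $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ which together generate $\mathcal A$, and functions $V_{n,k},W_{n,k}$ $(n,k\ge0)$, with the following properties. Each $V_{n,k}$ is uniform on $[0,1]$ and each $W_{n,k}$ is exponential with mean one. For fixed $n$, these functions are $\mathcal F_{n+1}$-measurable, mutually independent, and jointly independent of $\mathcal F_n$.*

*Proof.* By Maharam's theorem [12], $X$ is a countable disjoint union of pieces, each with normalized measure algebra isomorphic to that of $[0,1]^S$ for some infinite set $S$. Write each $S$ as an increasing union of sets $S_n$ with $S_{n+1}\setminus S_n$ infinite. Let $\mathcal F_n$ be generated by the pieces and the coordinates in $S_n$. On each piece, define $V_{n,k}$ and $W_{n,k}$ from distinct coordinates in $S_{n+1}\setminus S_n$. Q.E.D.

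Let $E_n$ be conditional expectation given $\mathcal F_n$, and let $D_n=E_{n+1}-E_n$.

LEMMA 2.2 (Burkholder). *For $2\le q<\infty$, $f\in L_q$ and any choice of signs,*
$$\Big\|\sum_{n\ge M}\pm D_nf\Big\|_q\le(q-1)\|f-E_Mf\|_q .$$

*Proof.* See [13].

For $u\in K$ the numbers $\tau_n(u)=\|u-E_nu\|_2^2$ decrease to zero. Let $\nu^\epsilon(u)$ be the distribution of the integer $\min\{n\ge0:\tau_n(u)\le\theta\}$ when $\theta$ is uniform on $[\epsilon,2\epsilon]$. This finitely supported probability vector records the scale at which $u$ is resolved to accuracy $\epsilon$.

LEMMA 2.3. *Let $u,u'\in K$ and $h=u-u'$, and suppose $\|h\|_2^2\le\epsilon$. Let $M$ be the first index with $\min(\tau_M(u),\tau_M(u'))\le2\epsilon$. Then $\tau_M(u),\tau_M(u')\le6\epsilon$, and*
$$\sum_n|\nu_n^\epsilon(u)-\nu^\epsilon_n(u')|\le Cq\,\epsilon^{-1/p}\|h\|_p .$$

*Proof.* The first assertion holds because $\tau_M^{1/2}$ is 1-Lipschitz on $L_2$.

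Put $c_n=\tau_n(u)-\tau_n(u')$ and $\Sigma=\sum_{n\ge M}|c_n-c_{n+1}|$. Since $c_n\to0$, we have $|c_n|\le\Sigma$ for $n\ge M$. The mass of $\nu^\epsilon(u)$ beyond $n$ is $\operatorname{clip}(\tau_n(u)/\epsilon-1)$. The sum to be estimated is therefore the total variation of the sequence given by $b_{-1}=0$ and
$$b_n=\operatorname{clip}\Big(\frac{\tau_n(u)}\epsilon-1\Big)-\operatorname{clip}\Big(\frac{\tau_n(u')}\epsilon-1\Big)=\frac1\epsilon\int_0^1c_n\,\mathbf 1[\epsilon<\tau_n(u')+sc_n<2\epsilon]\,ds .$$
For fixed $s$ the sequence $\tau_n(u')+sc_n$ is nonincreasing, so the indicator equals one on an interval of integers contained in $[M,\infty)$. Thus the total variation is at most $3\Sigma/\epsilon$.

Now $c_n-c_{n+1}=\|D_nu\|_2^2-\|D_nu'\|_2^2=\langle h,D_n(u+u')\rangle$. With suitable signs, Lemma 2.2 gives
$$\Sigma=\Big\langle h,\sum_{n\ge M}\pm D_n(u+u')\Big\rangle\le 2(q-1)(6\epsilon)^{1/q}\|h\|_p .$$
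Here we used $\|u-E_Mu\|_q^q\le\tau_M(u)$, which holds because $|u-E_Mu|\le1$, and likewise for $u'$. Q.E.D.

DEFINITION 2.1. For $u\in K$, $\epsilon>0$ and $k\ge0$, put
$$S_\epsilon u=\sum_n\nu_n^{6\epsilon}(u)E_nu .$$
At each $x$, let $N_k^\epsilon(u)(x)$ be the index $n$ in the support of $\nu^\epsilon(u)$ which minimizes $W_{n,k}(x)/\nu_n^\epsilon(u)$. Let $U_k^\epsilon(u)(x)$ be the value of $V_{n,k}(x)$ at that index.

The function $U_k^\epsilon(u)$ is uniform on $[0,1]$, even conditionally on all the $W$'s. Choosing an index by such a race is a known coupling device; see, for example, [14].

LEMMA 2.4. *For $u,u'\in K$ and $h=u-u'$,*
$$\|u-S_\epsilon u\|_2^2\le12\epsilon,\qquad\|S_\epsilon u-S_\epsilon u'\|_2\le C\|h\|_2. \tag{2.1}$$
*If $\|h\|_2^2\le\epsilon$, then with $M$ as in Lemma 2.3:*

(i) *$S_\eta u$ and $S_\eta u'$ are $\mathcal F_M$-measurable for every $\eta\ge\epsilon$, while $N_k^\epsilon$ and $U_k^\epsilon$, at both $u$ and $u'$, are functions of the $V_{n,k},W_{n,k}$ with $n\ge M$;*

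(ii) *$m\{N_k^\epsilon(u)\ne N_k^\epsilon(u')\}\le Cq\,\epsilon^{-1/p}\|h\|_p$;*

(iii) *$\int_B|S_\epsilon u-S_\epsilon u'|\le Cq\lambda^{1/2}\epsilon^{1/q}\|h\|_p$ whenever $mB\le\lambda\epsilon$ and $\lambda\ge1$.*

*Proof.* Every $n$ in the support of $\nu^{6\epsilon}(u)$ has $\tau_n(u)\le12\epsilon$. This gives the first inequality of (2.1), and hence the second when $\|h\|_2^2>\epsilon$. Assume from now on that $\|h\|_2^2\le\epsilon$.

At both $u$ and $u'$, the vector $\nu^{6\eta}$ is supported in $[0,M]$ and $\nu^\epsilon$ is supported in $[M,\infty)$. This is (i).

For (ii), write $\nu,\nu'$ for the two vectors $\nu^\epsilon$, and let $2t=\sum|\nu_n-\nu_n'|$. Both races are won by $n$ if $W_{n,k}/\min(\nu_n,\nu'_n)<W_{j,k}/\max(\nu_j,\nu_j')$ for all $j\ne n$. This event has probability at least $\min(\nu_n,\nu_n')/\sum_j\max(\nu_j,\nu_j')$. The winners therefore agree with probability at least $(1-t)/(1+t)\ge1-2t$, and Lemma 2.3 applies.

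Finally,
$$S_\epsilon u-S_\epsilon u'=\sum_n\nu_n^{6\epsilon}(u)E_nh+\sum_n\big(\nu_n^{6\epsilon}(u)-\nu_n^{6\epsilon}(u')\big)(E_nu'-u').$$
The first sum has $L_p$ norm at most $\|h\|_p$. Every index occurring in the second has $\tau_n(u')\le20\epsilon$, so by Lemma 2.3 that sum has $L_2$ norm at most $Cq\,\epsilon^{1/2-1/p}\|h\|_p$. Hölder's inequality gives (iii), and the case $p=2$ completes (2.1). Q.E.D.

PROPOSITION 2.5. *Let $0<\epsilon\le1$ and $K'\subseteq K$. Suppose that to each $u\in K'$ is assigned $P(u)\in K$ which is measurable with respect to $S_\epsilon u$ and vanishes where $S_\epsilon u\le3/8$. Then there is a map $A:K'\to\mathcal A$ such that*
$$A(u)\subseteq\{u>0\},\qquad mA(u)\ge\int P(u)-C_0\epsilon,$$
*where $C_0$ is absolute, and such that, for all $p\in(1,2]$,*
$$\rho(A(u),A(u'))\le\|P(u)-P(u')\|_1+Cq^6\Big(\epsilon+\int P(u)+\int P(u')\Big)\epsilon^{-1/p}\|u-u'\|_p . \tag{2.2}$$
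*If in addition $P(u)=1$ where $S_\epsilon u\ge5/8$, for every $u\in K'$, then we may also require $A(u)\supseteq\{u=1\}$.*

*Proof.* Let $t^*=3/4$ if the additional hypothesis holds, and $t^*=2$ otherwise. Put
$$\epsilon_k=2^{-k}\epsilon,\qquad\eta_k=\frac1{16(k+1)^2},\qquad u_k=S_{\epsilon_k}u,\qquad U_k=U_k^{\epsilon_k}(u).$$
We define signs $s_k(x)$ and thresholds $t_k(x)$. Where $U_0<P(u)$, let $s_0=1$ and $t_0=1/4$. Elsewhere let $s_0=-1$ and $t_0=t^*$. For $k\ge1$ let
$$s_k=\begin{cases}\ \ 1,&u_k-t_{k-1}>\eta_k(2U_k-1),\\-1,&\text{otherwise,}\end{cases}\qquad\quad t_k=t_{k-1}-3\eta_ks_k .$$
Then
$$s_k(u_k-t_k)\ge2\eta_k,\qquad k\ge0. \tag{2.3}$$
For $k=0$ this follows from the hypotheses on $P$. For $k\ge1$ it follows from $s_k(u_k-t_{k-1})\ge-\eta_k$.

By (2.3), $s_k=s_{k-1}$ outside $B_k=\{|u_k-u_{k-1}|\ge\eta_{k-1}\}$. By (2.1) and Chebyshev's inequality,
$$mB_k\le Ck^4\epsilon_k. \tag{2.4}$$
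These measures have sum at most $C_0\epsilon$. Hence $s_k$ is almost everywhere eventually equal to a limit $s$. Define $A(u)=\{s=1\}$.

Lemma 2.4(i), with $u'=u$, shows that $U_0$ is independent of $P(u)$. Thus $m\{s_0=1\}=\int P(u)$, and the bound on $mA(u)$ follows.

By (2.1), $u_k\to u$ almost everywhere. Also $t_k\to t$, where $|t-t_0|\le3\sum_{k\ge1}\eta_k<1/8$. So (2.3) gives $s(u-t)\ge0$. We always have $t>1/8$, and $t<7/8$ when $t^*=3/4$. This proves both inclusions.

To prove (2.2), mark with a prime the objects belonging to $u'$, and put $h=u-u'$. Let $Y_k$ be the set where the two sequences of signs first differ at the index $k$. Then $A(u)\triangle A(u')\subseteq\bigcup_kY_k$. Note that $\|h\|_p^p\ge\|h\|_2^2$.

We claim first that
$$mY_0\le\|P-P'\|_1+Cq\Big(\int P+\int P'\Big)\epsilon^{-1/p}\|h\|_p .$$
If $\|h\|_2^2>\epsilon$, this follows from $mY_0\le\int P+\int P'$. Otherwise condition on $\mathcal F_M$ and the $W$'s. The part of $Y_0$ where the two races have the same winner has measure at most $\|P-P'\|_1$. The remaining part has measure at most $\int P+\int P'$ times the probability that the winners differ. Lemma 2.4(ii) gives the claim.

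We claim next that
$$mY_k\le Cqk^4\epsilon_k^{1/q}\|h\|_p,\qquad k\ge1. \tag{2.5}$$
On $Y_k$ one of the two signs has changed at step $k$, so $Y_k\subseteq B_k\cup B_k'$. If $\|h\|_2^2>\epsilon_k$, then (2.5) follows from (2.4).

Otherwise Lemmas 2.1 and 2.4(i) show that the pair $(U_k,U_k')$ is independent of the family consisting of $u_j,u_j'$ for $j\le k$ and $U_j,U_j'$ for $j<k$. This family determines $B_k$, $B_k'$ and $t_{k-1}$. On $Y_k$ we have $t_{k-1}=t'_{k-1}$, so either $U_k\ne U'_k$ or $\eta_k(2U_k-1)$ lies between $u_k-t_{k-1}$ and $u_k'-t_{k-1}$. Consequently
$$mY_k\le m(B_k\cup B_k')\,m\{U_k\ne U_k'\}+\frac1{2\eta_k}\int_{B_k\cup B_k'}|u_k-u_k'| .$$
Now (2.4) and Lemma 2.4(ii), (iii) give (2.5).

Since $\sum_kk^42^{-k/q}\le Cq^5$, summation yields (2.2). Q.E.D.

THEOREM 2.6 (Lipschitz selection of a subordinate set). *There is a map $T:K\to\mathcal A$ such that $T(u)$ is subordinate to $u$ and, simultaneously for all $p\in(1,2]$,*
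$$\rho(T(u),T(u'))\le Cq^6\|u-u'\|_p .$$
*In particular, $\rho(T(u),T(u'))\le C\delta\log^6(e/\delta)$, where $\delta=\|u-u'\|_1$.*

*Proof.* Use Proposition 2.5 with $\epsilon=1$ and $P(u)=\operatorname{clip}(4S_1u-\frac32)$, noting that $S_1=E_0$. For the last assertion use $\|u-u'\|_p\le\delta^{1/p}$ and take $q=\max(2,\log(1/\delta))$. Q.E.D.

The Lipschitz property for $p>2$ follows from the case $p=2$. The endpoint $p=1$ is excluded by the next result, which rules out even the modulus $C\delta\log(e/\delta)$.

PROPOSITION 2.7. *Let $T:K\to\mathcal A$ be any map with $T(u)$ subordinate to $u$. Suppose $\rho(T(u),T(u'))\le\omega(\|u-u'\|_1)$, where $\omega$ is continuous and strictly increasing on $[0,1]$ and $\omega(0)=0$. Then $\int_0^1d\delta/\omega(\delta)<\infty$.*

*Proof.* Since $T(0)=\varnothing$ and $T(1)=X$, we have $\omega(1)\ge1$. Define $\delta_k$ by $\omega(\delta_k)=2^{-k-1}$.

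We construct $u^k\in K$ and sets $A_k$ of measure $2^{-k}$ such that $A_k$ is disjoint from $T(u^k)$ and $u^k$ equals a constant $c_k$ on $A_k$. Start with $u^0=0$ and $A_0=X$. Obtain $u^{k+1}$ by raising the value on $A_k$ to $c_{k+1}=\min(1,c_k+2^k\delta_k)$. The change has $L_1$ norm at most $\delta_k$, so at least half of $A_k$ stays outside $T(u^{k+1})$. Choose $A_{k+1}$ in that part.

Subordination forces $c_{k+1}<1$ at every step. Hence $\sum2^k\delta_k\le1$, and
$$\int_0^{\delta_0}\frac{d\delta}{\omega(\delta)}\le\sum_k\frac{\delta_k}{\omega(\delta_{k+1})}\le4 .$$
Q.E.D.

## 3. INTEGRAL THEORY

Composing two Hölder maps would lower the exponent. We therefore apply the maps of Section 2 only to Lipschitz functions of $u$, and make the subsequent adjustments by Lipschitz operations.

The basic operation is a standard one. Fix a uniformly distributed $\xi:X\to[0,1]$. For $Z\in\mathcal A$ and $0\le t\le mZ$, let $Z[t]$ be the set of the form $Z\cap\{\xi\le s\}$ which has measure $t$.

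LEMMA 3.1. *$\rho(Z[t],Z'[t'])\le2\rho(Z,Z')+|t-t'|$.*

*Proof.* If $Z[t]=Z\cap\{\xi\le s\}$, then $Z'\cap\{\xi\le s\}$ is within $\rho(Z,Z')$ of it. The latter set contains or is contained in $Z'[t']$, and their measures differ by at most $\rho(Z,Z')+|t-t'|$. Q.E.D.

LEMMA 3.2. *For $0<\sigma\le1/4$ there is a map $H_\sigma$, defined on the $f\in K$ with $m\{f=1\}\ge4\sigma$, such that*
$$H_\sigma(f)\subseteq\{f>0\},\qquad mH_\sigma(f)\ge\sigma,\qquad\rho(H_\sigma(f),H_\sigma(f'))\le C\sigma^{1/2}\|f-f'\|_2 .$$

*Proof.* Take $\epsilon=\sigma/\max(C_0,200)$ and $y=(2S_\epsilon f-1)_+$. By (2.1),
$$\|y\|_2\ge2\sqrt\sigma-2\sqrt{12\epsilon}\ge\sqrt{2\sigma}.$$
Thus $P(f)=2\sigma y^2/\|y\|_2^2$ belongs to $K$, has integral $2\sigma$, and meets the hypotheses of Proposition 2.5. By the Cauchy–Schwarz inequality and (2.1),
$$\|P(f)-P(f')\|_1\le4\sigma\Big\|\frac y{\|y\|_2}-\frac{y'}{\|y'\|_2}\Big\|_2\le\frac{8\sigma\|y-y'\|_2}{\|y\|_2}\le C\sigma^{1/2}\|f-f'\|_2 .$$
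Apply Proposition 2.5 with $p=2$. Q.E.D.

PROPOSITION 3.3. *There is a map $G:K\to\mathcal A$ such that $G(u)$ is subordinate to $u$, $mG(u)\ge\int u$, and $\rho(G(u),G(u'))\le C\|u-u'\|_1^{1/2}$.*

*Proof.* Put $g=(\min(u,\frac1{32}-u))_+$ and $\beta=\int g$. Since $g\le\frac1{64}$, we have $m\{g\ge\beta/2\}\ge32\beta$. If $\beta<\sigma<8\beta$, the function $f_\sigma=\min(1,16g/\sigma)$ equals one on this set, so $H_\sigma(f_\sigma)$ is defined.

Let $\vartheta:\mathbf R\to[0,1]$ be 8-Lipschitz, equal to one on $[\frac14,\frac12]$, and zero outside $(\frac18,1)$. Define
$$H=\bigcup_\sigma H_\sigma(f_\sigma)\big[\sigma\vartheta(\beta/\sigma)\big],\qquad G(u)=T(\min(1,64u))\cup H,$$
where $\sigma$ runs over the integer powers of 2 in $(\beta,8\beta)$. There are at most three of these.

We have $H\subseteq\{0<u<\frac1{32}\}$, so $G(u)$ is subordinate to $u$. If $\beta>0$, some $\sigma$ lies in $[2\beta,4\beta]$; hence in all cases $mH\ge2\beta$. Outside $G(u)$ we have $u<\frac1{64}$ and $u=g$. Therefore
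$$mG(u)-\int u=\int_{G(u)}(1-u)-\int_{X\setminus G(u)}u\ge\tfrac{31}{32}\cdot2\beta-\beta\ge0 .$$

Let $\delta=\|u-u'\|_1$. By Theorem 2.6 with $p=2$, the set given by $T$ changes by at most $C\delta^{1/2}$ when $u$ is replaced by $u'$. Each number $\sigma\vartheta(\beta/\sigma)$ changes by at most $8\delta$. So a term which occurs in only one of the two unions has measure at most $8\delta$. For a term occurring in both, $\|f_\sigma-f_\sigma'\|_2^2\le16\delta/\sigma$, and Lemmas 3.1 and 3.2 bound its change by $C\delta^{1/2}$. At most six values of $\sigma$ occur. Q.E.D.

We now obtain exact integrals in two cases, which are treated together. In each case the domain is a subset $\mathcal D$ of $K_r$, and $\alpha$ is the exponent to be obtained.

(I) $r=2$, $\mathcal D=K_2$, and $\alpha=1/2$.

(II) $r\ge2$ and $\gamma>0$ are given, and $\alpha=1$. The set $\mathcal D$ consists of those $u$ such that at each point either $u(x)$ is one of the $e_i$ or $\min_iu_i(x)\ge\gamma$.

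Until the end of Proposition 3.5, $C$ may depend on $r$ and $\gamma$ but on nothing else. For $u\in\mathcal D$ put $w=\min_iu_i$ and $d(u)=\int w$. Call $f\in K_r$ *admissible* for $u$ if $|f_i-u_i|\le w$ for all $i$.

LEMMA 3.4. *In both cases one can assign to each $u\in\mathcal D$ and each admissible $f$ a partition $\Phi(u,f)$, subordinate to $u$, such that $\int\Phi(u,f)=\int f$ and*
$$\|\Phi(u,f)-\Phi(u',f')\|_1\le C\big(\|u-u'\|_1^\alpha+\|f-f'\|_1\big). \tag{3.1}$$

*Proof.* In case (I) let $A=X\setminus G(u_2+w)$ and $B=G(u_1+w)$. Both sets are subordinate to $u_1$, and
$$mA\le\int(u_1-w)\le\int f_1\le\int(u_1+w)\le mB .$$
Take as the first part of the partition the set $(A\cap B)\cup(A\triangle B)[\int f_1-m(A\cap B)]$.

In case (II) let $Z=\{w>0\}$, so that $\rho(Z,Z')\le\|u-u'\|_1/\gamma$. Outside $Z$ keep the value $f=u$. Divide $Z$ into the sets $Z[c_i]\setminus Z[c_{i-1}]$, where $c_i=\int_Z(f_1+\dots+f_i)$ and $c_0=0$.

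The estimate (3.1) follows from Lemma 3.1 and, in case (I), Proposition 3.3. Q.E.D.

We shall apply such maps separately on the cells $I$ of a finite or countable decomposition of $X$, each cell carrying its normalized measure. This does not increase the constants, since
$$\sum_ImI\,(\delta_I/mI)^\alpha\le\Big(\sum_I\delta_I\Big)^\alpha . \tag{3.2}$$

PROPOSITION 3.5. *In both cases, for every integrable $v:X\to\mathbf R^n$ there is a map $R$ on $\mathcal D$ such that $R(u)$ is a partition subordinate to $u$, (1.1) holds, and $\|R(u)-R(u')\|_1\le C\|u-u'\|_1^\alpha$. The constant does not depend on $v$ or $n$.*

*Proof.* Throughout, $\delta=\|u-u'\|_1$. Note that $|d(u)-d(u')|\le\|w-w'\|_1\le\delta\le2$.

*Step 1: reduction.* Every set of positive measure has a subset of positive measure on which $v$ is bounded and takes values in a subspace $E\subseteq\mathbf R^n$ of the least possible dimension. By minimality, $z\cdot v\ne0$ almost everywhere on that subset for each nonzero $z\in E$. Countably many disjoint sets of this kind exhaust $X$, and by (3.2) it suffices to treat one of them.

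If $E=\{0\}$, take $R(u)=\Phi(u,u)$. Otherwise, after changing coordinates and scaling, we may assume that $|v|\le1$ and that $m\{z\cdot v=0\}=0$ for every nonzero $z\in\mathbf R^n$.

For $j\ge0$ let $\mathcal D_j=\{u\in\mathcal D:2^{-j-1}\le d(u)\le2^{-j}\}$, and put $\Gamma(u)=\int w\,vv^{\mathsf T}$. By compactness of the unit sphere there is $t_j>0$ such that $m\{|z\cdot v|<t_j\}\le2^{-j-2}$ for all unit vectors $z$. Hence there is $\kappa_j\in(0,1]$ such that all eigenvalues of $\Gamma(u)$ are at least $\kappa_j$ whenever $u\in\mathcal D_j$.

*Step 2: approximate solutions.* Choose finite decompositions $\mathcal P_j$ of $X$, each refining the preceding one, such that $v$ has oscillation at most $\omega_j$ on each cell of $\mathcal P_j$. The numbers $\omega_j>0$ will be fixed in Step 3, and no constant depends on them. Let $\Phi_j$ be the map of Lemma 3.4 applied on each cell of $\mathcal P_j$. It satisfies (3.1).

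Let $\bar u$ be a pointwise nearest partition to $u$. In both cases $\|u-\bar u\|_1\le Cd(u)$. Since $\Phi_j(\bar u,\bar u)=\bar u$, (3.1) gives
$$\|\Phi_j(u,f)-u\|_1\le Cd(u)^\alpha\qquad\text{for all }j. \tag{3.3}$$

For $u\in\mathcal D_j$ let $s=2-2^{j+1}d(u)\in[0,1]$. Define a partition $\Theta(u,f)$ as follows. On each set
$$Z=I\cap\{\Phi_j(u,f)=e_i\}\cap\{\Phi_{j+1}(u,f)=e_k\},\qquad I\in\mathcal P_j,$$
it equals $e_k$ on $Z[s\,mZ]$ and $e_i$ on the rest of $Z$. The definitions for $j$ and $j+1$ agree on $\mathcal D_j\cap\mathcal D_{j+1}$. The partition $\Theta(u,f)$ is subordinate to $u$, has the same integral as $f$ over each cell of $\mathcal P_j$, and satisfies the bound (3.3).

Moreover, $\Theta$ satisfies (3.1) for $u,u'\in\mathcal D_j$. For fixed $s$ this follows by summing Lemma 3.1 over the sets $Z$. Changing $s$ to $s'$ moves the partition by
$$|s-s'|\,\|\Phi_j(u,f)-\Phi_{j+1}(u,f)\|_1\le C\min(1,2^{j+1}\delta)\,2^{-j\alpha}\le C\delta^\alpha .$$

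*Step 3: correction.* Let $a$ range over the $r\times n$ matrices with zero column sums and Euclidean norm $|a|\le1$. Then $f_a=u+w\,av$ is admissible for $u$. Put
$$b(u,a)=\int\big(\Theta(u,f_a)-f_a\big)v^{\mathsf T},$$
which is again a matrix with zero column sums. For $u\in\mathcal D_j$, this integral is unchanged if a constant is subtracted from $v$ on each cell of $\mathcal P_j$. Thus, for $u,u'\in\mathcal D_j$,
$$|b(u,a)|\le2\omega_j,\qquad|b(u,a)-b(u',a')|\le C_1\omega_j\big(\delta^\alpha+|a-a'|\big),$$
where $C_1\ge1$ depends only on $r$ and $\gamma$. Fix $\omega_j=\kappa_j^2/(2C_1)$.

The partition $\Theta(u,f_a)$ satisfies (1.1) exactly when $b(u,a)+a\Gamma(u)=0$. The map $a\mapsto-b(u,a)\Gamma(u)^{-1}$ is a contraction of the unit ball into the ball of radius $\kappa_j$. So there is a unique solution $a(u)$, and $|a(u)|\le\kappa_j$. Subtracting the equations for $u,u'\in\mathcal D_j$ gives
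$$\kappa_j|a(u)-a(u')|\le\tfrac12\kappa_j\big(\delta^\alpha+|a(u)-a(u')|\big)+\kappa_j\delta ,$$
whence $|a(u)-a(u')|\le C\delta^\alpha$.

Define $R(u)=\Theta(u,f_{a(u)})$ if $d(u)>0$. If $d(u)=0$, then $u$ is a partition and we set $R(u)=u$. The desired estimate now holds on each $\mathcal D_j$, and $\|R(u)-u\|_1\le Cd(u)^\alpha$ for all $u\in\mathcal D$.

*Step 4: arbitrary pairs.* Assume $d(u')\le d(u)$. If $d(u')\le d(u)/2$, then $d(u)\le2\delta$, and
$$\|R(u)-R(u')\|_1\le\delta+Cd(u)^\alpha\le C\delta^\alpha .$$
Otherwise $u$ and $u'$ belong to the same set $\mathcal D_j$ or to consecutive ones. In the latter event, let $u''\in\mathcal D$ equal $u$ on $\{\xi\le t\}$ and $u'$ elsewhere. By continuity, $t$ can be chosen so that $u''$ belongs to both sets. Since $u''$ is within $\delta$ of both $u$ and $u'$, two applications of Step 3 finish the proof. Q.E.D.

THEOREM 3.6 (Liapunov's theorem with sharp modulus). *For each $r\ge2$ there is a constant $C_r$ with the following property. Let $(X,\mathcal A,m)$ be an atomless probability space and let $v:X\to\mathbf R^n$ be integrable. Then there is a map $R$ assigning to each $u\in K_r$ a partition subordinate to $u$, such that*
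$$\int R(u)_i\,v\,dm=\int u_i\,v\,dm\quad(i=1,\dots,r),\qquad\|R(u)-R(u')\|_1\le C_r\|u-u'\|_1^{1/2}.$$
*Already for $v=1$, no such map has a modulus of continuity which is $o(\delta^{1/2})$, and necessarily $C_r\ge\sqrt{2(r-1)}$.*

*Proof.* The last sentence is Example 1.2. For existence, we use case (I) to remove all small positive coordinates and then apply case (II).

Let $R_2:K\to\mathcal A$ be the map of case (I) in scalar notation, and let $L=8r^2$. For $f\in K$ put
$$Qf=\frac1L\sum_{l=0}^{L-1}\chi_{R_2(\operatorname{clip}(Lf-l))}.$$
The values of $Qf$ are nonnegative multiples of $1/L$. By subordination, $|Qf-f|\le1/L$, and $Qf=0$ where $f=0$. Also $\int(Qf)v=\int fv$ and $\|Qf-Qf'\|_1\le C_r\|f-f'\|_1^{1/2}$.

For $u\in K_r$ define
$$\theta_j=\frac{(u_j-\frac1{2r})_+}{\sum_k(u_k-\frac1{2r})_+},\qquad y=u+\sum_{i\ne j}\big(Q(u_i\theta_j)-u_i\theta_j\big)(e_i-e_j).$$
The denominator is at least $1/2$, so $u_i\theta_j$ is a pointwise Lipschitz function of $u$. Hence $\|y-y'\|_1\le C_r\|u-u'\|_1^{1/2}$. By construction, $\sum y_i=1$ and $\int y_iv=\int u_iv$.

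At a point where $u_i\le\frac1{2r}$ we have $\theta_i=0$, and so $y_i=\sum_{j\ne i}Q(u_i\theta_j)$. This is a nonnegative multiple of $1/L$, and it vanishes if $u_i=0$. At a point where $u_i>\frac1{2r}$ we have $y_i\ge u_i-2r/L\ge1/L$. Thus $y\in K_r$, every nonzero coordinate of $y$ is at least $1/L$, and $y_i=0$ wherever $u_i=0$.

For nonempty $J\subseteq\{1,\dots,r\}$, let $Z_J$ be the set on which the positive coordinates of $y$ are exactly those in $J$. Let $y^J$ equal $y$ on $Z_J$ and $e_{\min J}$ elsewhere. Since $\rho(Z_J,Z_J')\le L\|y-y'\|_1$, the function $y^J$ depends on $y$ in a Lipschitz manner.

If $|J|\ge2$, apply case (II) to $y^J$, with index set $J$ and $\gamma=1/L$, to obtain a partition $\pi^J$. If $|J|=1$, let $\pi^J=y^J$. By subordination, $\pi^J=y^J$ outside $Z_J$. Therefore $\pi^J$ and $y$ have the same integrals against $v$ over $Z_J$.

Define $R(u)=\pi^J$ on $Z_J$. This partition is subordinate to $u$, satisfies (1.1), and is a Lipschitz function of $y$ with a constant depending only on $r$. Q.E.D.

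*Remarks.* (i) Proposition 3.1 of [1] shows that no mixture of sets makes every additive set function convex. Once $v$ is fixed, however, the set $R_2(\lambda\chi_\Omega+(1-\lambda)\chi_\Lambda)$ lies between $\Omega\cap\Lambda$ and $\Omega\cup\Lambda$ and is Hölder continuous in $(\lambda,\Omega,\Lambda)$. Every convex function of $\int_\Omega v$ satisfies the convexity inequality for this operation. For fixed $\lambda\in(0,1)$, case (II) supplies such an operation which is Lipschitz in $(\Omega,\Lambda)$, with a constant depending only on $\lambda$. No associative law is asserted.

(ii) The theorem gives a stable bang-bang principle. Consider a linear system on $[0,1]$ with integrable coefficients and controls in a polytope. A triangulation without new vertices provides Lipschitz barycentric coordinates, and the terminal state depends on finitely many of their integrals. Hence each control $c$ can be replaced by one with the same terminal state, whose value at time $t$ is a vertex of the smallest face containing $c(t)$. The replacement is $\frac12$-Hölder in $L_1$, with a constant depending only on the polytope.

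## 4. OPTIMAL SELECTION

We first return to Example 1.1 and show that its stable solution cannot be carried out on a fixed mesh. We then treat problems with constraints.

### 4.1 *Separation and Finite Elements*

The necessary condition of [1] is that a derivative $g$ separates $\Omega$, meaning that $g\le0$ on $\Omega$ and $g\ge0$ off $\Omega$. Say that $g$ *$\epsilon$-separates* $\Omega$ if $g<\epsilon$ on $\Omega$ and $g>-\epsilon$ off $\Omega$.

PROPOSITION 4.1.1. *For $\epsilon>0$ one can assign to each integrable $g$ a set $\Omega(g)$ which it $\epsilon$-separates, so that*
$$\rho(\Omega(g),\Omega(g'))\le Cq^6\|g-g'\|_p/\epsilon,\qquad1<p\le2 .$$
*No assignment of $\epsilon$-separated sets is Lipschitz for the $L_1$ norm.*

*Proof.* Take $\Omega(g)=T(\operatorname{clip}(\frac12-\frac g{2\epsilon}))$. Conversely, a set which is $\epsilon$-separated by $\epsilon(1-2u)$ is subordinate to $u$, so Proposition 2.7 applies. Q.E.D.

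Topological obstructions to rounding in finite dimensions are familiar; see [15]. In the present setting they take the following form.

PROPOSITION 4.1.2. *Divide $X$ into $N$ cells of equal measure. Suppose that $T$ assigns to each cellwise constant $u\in K$ a union of cells subordinate to $u$. Then for every $\eta>0$ there are cellwise constant $u,u'$ with $\|u-u'\|_\infty\le\eta$ and $\rho(T(u),T(u'))\ge1/2$.*

*Proof.* Regard $T$ as a map from $[0,1]^N$ to $\{0,1\}^N$, and interpolate its values multilinearly on a grid of spacing at most $\eta$. The $i$th component of the interpolant equals 0 on the face $u_i=0$ and 1 on the face $u_i=1$. By the Poincaré–Miranda theorem, all components equal $1/2$ at some point.

The interpolation weights at that point form a probability distribution on the corners of one grid cube. For two independent corners with this distribution, the values of $T$ differ in $N/2$ coordinates on average. Some pair of corners therefore has the required property. Q.E.D.

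### 4.2 *Convex Problems*

Write $\mathbf Au=\int uv^{\mathsf T}$. Let $\varphi:\mathbf R^{r\times n}\to(-\infty,\infty]$ be convex, lower semicontinuous, and finite at some point of $\mathbf A(K_r)$. For an integrable cost $g:X\to\mathbf R^r$, consider the minimization over partitions of
$$J_g(\pi)=\varphi(\mathbf A\pi)+\langle g,\pi\rangle .$$
Closed convex constraints on the integrals are expressed by infinite values of $\varphi$. This class includes the convex instances of [1, Section 4.2], and the planting problem of [1, Example 1.1] when the return is concave and continuous. Neither differentiability nor a constraint qualification is assumed.

THEOREM 4.2.1 (Stable selection of nearly optimal partitions). *Under these hypotheses there are partitions $\pi(g,\epsilon)$, defined for all integrable $g$ and all $\epsilon>0$, such that:*

(i) *$J_g(\pi(g,\epsilon))\le\inf_\pi J_g(\pi)+\epsilon$; in particular the constraints hold exactly;*

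(ii) *with a constant depending only on $r$,*
$$\|\pi(g,\epsilon)-\pi(g',\epsilon)\|_1\le C_r\min\Big\{\big(\|g-g'\|_2/\epsilon\big)^{1/2},\ \big(\|g-g'\|_1/\epsilon\big)^{1/4}\Big\};$$

(iii) *as $\epsilon\to0$, $\pi(g,\epsilon)$ converges in $L_1$ to a partition which minimizes $J_g$.*

*Proof.* We use Tikhonov regularization. The formula for $J_g$ defines a convex lower semicontinuous function on the weakly compact set $K_r\subseteq L_2$. Hence $\Psi=J_g+\frac\epsilon2\|\cdot\|_2^2$ has a unique minimizer $u=u(g,\epsilon)$ on $K_r$. Put $\pi=\pi(g,\epsilon)=R(u)$, with $R$ from Theorem 3.6.

(i) Let $\mathcal H$ be the space of bounded measurable $h:X\to\mathbf R^r$ such that $\sum h_i=0$ and, for some $k$, each $h_i$ vanishes where $u_i<1/k$. For $h\in\mathcal H$ and small $t$ we have $u\pm th\in K_r$. So $\langle g+\epsilon u,h\rangle=0$ whenever $h\in\mathcal H$ and $\mathbf Ah=0$. It follows that there is a matrix $a$ with
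$$\langle g+\epsilon u,h\rangle=a\cdot\mathbf Ah,\qquad h\in\mathcal H .$$

Let $X_k$ be the set where all positive coordinates of $u$ are at least $1/k$. By subordination, $(\pi-u)\chi_{X_k}\in\mathcal H$. Letting $k\to\infty$ and using $\mathbf A\pi=\mathbf Au$, we obtain $\langle g+\epsilon u,\pi-u\rangle=0$. Therefore
$$\Psi(\pi)=\Psi(u)+\tfrac\epsilon2\|\pi-u\|_2^2\le\Psi(u)+\epsilon .$$
Since $\Psi=J_g+\epsilon/2$ on all partitions, (i) follows.

(ii) Adding the strong convexity inequalities at the two minimizers gives
$$\epsilon\|u-u'\|_2^2\le\langle g-g',u'-u\rangle\le\min\big\{\|g-g'\|_2\|u-u'\|_2,\ \|g-g'\|_1\big\}.$$
Now use $\|u-u'\|_1\le\sqrt r\,\|u-u'\|_2$ and Theorem 3.6.

(iii) Let $u^*$ be the minimizer of $J_g$ on $K_r$ having least $L_2$ norm. Comparison with $u^*$ shows that $\|u(g,\epsilon)\|_2\le\|u^*\|_2$ and that $J_g(u(g,\epsilon))\to J_g(u^*)$. Thus $u^*$ is the only weak cluster point, and the norm inequality makes the convergence strong. By Theorem 3.6, $\pi(g,\epsilon)\to R(u^*)$. This partition is optimal by (i) and lower semicontinuity. Q.E.D.

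*Remark.* For this class of problems, part (iii) provides the convergence in measure which is a hypothesis in [1, Theorem 4.1.2]. It does so for a different approximating family, and makes no assertion about the algorithm considered there.

## 5. CONCLUDING REMARKS

Although its modulus is independent of $v$, the map $R$ itself must depend on $v$, since no set has the same integrals as the constant $1/2$ against every function. The construction uses arbitrarily fine scales and is not a finite algorithm. Proposition 4.1.2 shows that rounding on the mesh which carries the data cannot replace it.

Two quantitative questions remain. For subordination alone, the $L_1$ modulus $C\delta\log^6(e/\delta)$ is attained and $C\delta\log(e/\delta)$ is not. We do not know whether the integral condition of Proposition 2.7 is sufficient, up to a constant factor, for concave $\omega$. Nor do we know whether $C_r$ in Theorem 3.6 can be taken of order $\sqrt r$, which would match Example 1.2.
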